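# On the Massart Noise Threshold in the Multiclass Linear Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halfspaces can be learned in polynomial time when each label is wrong with an instance-dependent probability of at most $\eta<1/2$. We ask whether linear classifiers with $K$ classes can be learned even weakly under this noise, and we locate the threshold at $\eta\approx 1/K$. Below $1/K$, a polynomial-time algorithm beats random guessing. Once $\eta K\to\infty$, however slowly, no efficient statistical query algorithm does so, even with an inverse-polynomial margin and vanishing Bayes error. Under a lattice assumption, no polynomial-time algorithm of any kind reaches accuracy $(1+\epsilon)/K$ at noise rate $K^{-1+\epsilon}$.

## I. Introduction

Whether a classifier can be trained efficiently depends on how its training labels are corrupted. Let $X$ be a feature vector, $f(X)$ its true class, and $Y$ the recorded label. Under *Massart noise* [1], [2], the probability that $Y\neq f(X)$ may vary arbitrarily with $X$ but never exceeds a rate $\eta<1/2$. The true class is then the most likely label at every point, and a linear $f$ can be learned from polynomially many samples. The difficulty is computational.

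For two classes, this difficulty has been studied at length [2]–[11]. The existence of an efficient distribution-free learner, even a weak one, was a long-standing question [2]–[4]. Diakonikolas *et al.* [5] answered it with an algorithm whose error is arbitrarily close to $\eta$. Later algorithms are proper and use fewer samples [6]–[8], and lower bounds indicate that error $\eta$ cannot be improved efficiently [9]–[11].

Much less is known for $K$ classes. Noise-tolerant losses are widely used [12], [13], but their guarantees concern global minimizers of non-convex risks. Recent efficient algorithms make assumptions on the feature distribution [14], [15].

The closest work is [16], where Diakonikolas *et al.* prove statistical query (SQ) lower bounds for labels corrupted by a fixed noise matrix, including the hardness of beating random guessing. Their matrices are singular, so some class is mislabeled at least half of the time, and the instances fall outside the Massart model. To our knowledge, the multiclass form of the weak learning question has remained open. At $\eta=1\%$, the results above neither exclude an efficient learner with accuracy close to $99\%$ nor provide one with accuracy above $1/K$.

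We answer this question with three results: (i) for $\eta<1/K$, we give a polynomial-time algorithm whose accuracy approaches $(1-\eta)/(K-1)>1/K$; (ii) we show that beating accuracy $1/K$ in dimension $d$ has SQ complexity $d^{\Omega(\sqrt{\eta K}/\ln(\eta K))}$, so the tolerance in (i) cannot be raised by any unbounded factor; (iii) under a lattice assumption, we prove a nearly matching statement for all polynomial-time algorithms. Both lower bounds come from one construction, which we call a relay. It converts hard binary distributions into a multiclass instance whose noise rate is smaller by a factor of nearly $K$.

## II. Preliminaries

### A. Massart Noise and Weak Learning

We write $\mathbb B_d$ for the Euclidean unit ball, $[K]=\{1,\dots,K\}$ with $K\ge2$, and $e_j$ for the $j$-th standard basis vector. Matrix norms are Frobenius norms.

**Definition 1.** Let $\eta\in[0,1/2)$ and $\gamma\in(0,1]$. A distribution of $(X,Y)$ on $\mathbb B_d\times[K]$ is an *$(\eta,\gamma)$-instance* if there are $W\in\mathbb R^{K\times d}$ with $\|W\|\le1$ and a target $f:\mathbb B_d\to[K]$ such that, almost surely,

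$$(WX)_{f(X)}-(WX)_j\ge\gamma\ \text{ for all } j\ne f(X),\qquad \mathbb P[Y\ne f(X)\mid X]\le\eta .$$

The accuracy of a hypothesis $h$ is $\mathrm{acc}(h)=\mathbb P[h(X)=Y]$. The target has accuracy at least $1-\eta$, and a uniform guess has accuracy $1/K$. A *weak learner* achieves accuracy $1/K+1/\mathrm{poly}(d,K,1/\gamma)$ with probability at least $2/3$. Its hypothesis need not be linear.

### B. Statistical Queries

An SQ algorithm [17] adaptively submits functions $g:\mathbb B_d\times[K]\to[-1,1]$. For each one it receives an adversarially chosen number within a *tolerance* $\tau$ of $\mathbb E[g(X,Y)]$. It is *efficient* if the number of queries and $1/\tau$ are polynomial in $d$, $K$ and $1/\gamma$. This model includes methods that use approximate population gradients of a Lipschitz loss, convex or not.

### C. Continuous Learning with Errors

Our last result rests on the continuous learning with errors (CLWE) problem of Bruna *et al.* [18]. Let $w$ be a uniformly random unit vector in $\mathbb R^n$, and let $\beta=n^{-3}$. A CLWE sample with secret $w$ is a pair $(x,z)$ with

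$$x\sim N(0,I_n),\qquad z=\sqrt n\,\langle w,x\rangle+e \bmod 1,\qquad e\sim N(0,\beta^2).$$

In a *null* sample, $z$ is uniform on $[0,1)$ and independent of $x$.

**Assumption 1.** No algorithm running in time $2^{n^{3/4}}$ distinguishes a source of CLWE samples from a source of null samples with advantage $1/\mathrm{poly}(n)$.

These parameters lie in the range covered by quantum reductions from worst-case lattice problems with polynomial approximation factors [18]; see [19] for the subexponential regime. As is customary for CLWE, we describe algorithms over the reals.

## III. The Noise Threshold in the Multiclass Linear Model

We first treat the regime $\eta<1/K$. We then introduce the relay and apply it twice: on the Boolean cube for the SQ bound, and in Gaussian space for the cryptographic bound.

The algorithm maintains a forecast $p(x)$ in the probability simplex and corrects it until two tests are passed, as in boosting for multicalibration [20], [21]. Let $\Pi$ denote Euclidean projection onto the simplex.

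**Algorithm 1** (input: $\eta,\gamma,\epsilon$)

1. Set $\tau=\gamma\epsilon/6$ and $p\equiv(1/K,\dots,1/K)$.
2. Let $h(x)=\arg\max_j p_j(x)$ and $a(x)=\mathbb 1[\min_j p_j(x)>\eta]$.
3. Compute estimates $\hat G$ and $\hat b$, each within $\tau$, of
$$G=\mathbb E\big[a(X)(e_Y-p(X))X^{T}\big],\qquad b=\mathbb E\big[p_{h(X)}(X)\big]-\mathrm{acc}(h).$$
4. If $\|\hat G\|\ge2\tau$, set $v(x)=a(x)\hat Gx/\|\hat G\|$. Otherwise, if $\hat b\ge2\tau$, set $v(x)=-e_{h(x)}$. Otherwise, return $h$.
5. Replace $p$ by $\Pi(p+\tau v)$ and go to Step 2.

**Theorem 1.** *Let $\epsilon\in(0,1)$. On every $(\eta,\gamma)$-instance, Algorithm 1 makes at most $36/(\gamma\epsilon)^2$ updates and returns $h$ with*

$$\mathrm{acc}(h)\ge\frac{1-\eta}{K-1}-\epsilon .$$

*Proof.* Both kinds of update satisfy $\|v(x)\|\le1$ and $\mathbb E\langle e_Y-p(X),v(X)\rangle\ge\tau$. Projection does not increase the distance to $e_Y$, so each update lowers $\mathbb E\|e_Y-p(X)\|^2$ by at least $2\tau^2-\tau^2$. This quantity starts below $1$, which bounds the number of updates. At termination, $\|G\|\le3\tau$ and $b\le3\tau$.

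Fix $x$. Let $\nu$ be the conditional law of $Y$, and let $\Delta_j=(Wx)_{f(x)}-(Wx)_j\ge0$. Then $\langle p,\Delta\rangle\ge p_{\min}\Delta_{\max}$, while the noise bound gives $\langle\nu,\Delta\rangle\le\eta\Delta_{\max}$. Since $p$ and $\nu$ both sum to one,

$$\langle\nu-p,Wx\rangle=\langle p-\nu,\Delta\rangle\ge(p_{\min}-\eta)\Delta_{\max}. \tag{1}$$

We multiply by $a(x)$, use $\Delta_{\max}\ge\gamma$, and take expectations to obtain

$$\gamma\,\mathbb E(p_{\min}-\eta)_+\le\langle G,W\rangle\le3\tau .$$

Hence $\mathbb E[p_{\min}]\le\eta+\epsilon/2$. Because $p_{\max}\ge(1-p_{\min})/(K-1)$,

$$\mathrm{acc}(h)=\mathbb E[p_{\max}]-b\ge\frac{1-\eta-\epsilon/2}{K-1}-\frac\epsilon2\ge\frac{1-\eta}{K-1}-\epsilon.\qquad\blacksquare$$

Each round takes $dK+1$ queries of tolerance $\tau/\sqrt{dK}$, and $p(x)$ is evaluated by replaying the updates. The algorithm therefore runs in polynomial time, from queries or from samples. For $K=2$ it recovers the error $\eta+\epsilon$ of [5]. In general, its advantage over guessing approaches

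$$\frac{1-\eta}{K-1}-\frac1K=\frac{1-\eta K}{K(K-1)}. \tag{2}$$

The lower bounds give each class its own block of features. A block is drawn from one of two laws, "on" and "off", which the learner cannot tell apart. A linear score recognizes the on state except on a rare set where the two laws overlap. Pairs of laws with this structure underlie the binary lower bounds [9]–[11].

**Definition 2.** Fix a feature map $\Phi:\Omega\to\mathbb B_m$. A *$(C,\zeta,\gamma_0)$-block* consists of distributions $P^+,P^-$ on $\Omega$, disjoint sets $H$ (the hits) and $T$ (the tail), and a vector $u\in\mathbb B_m$ such that:

1. $P^+(H\cup T)=1$ and $P^-(H)=0$.
2. $P^+\le C\,P^-$ as measures on $T$, and $P^{\pm}(T)\le\zeta$.
3. Almost surely under both laws, $\langle u,\Phi(x)\rangle$ is at least $\gamma_0$ on $H$ and at most $-\gamma_0$ off $H$.

To produce an example with label $Y$, we turn on block $Y$. If that block falls in its tail, no score recognizes it. We then pass the example to another class, while keeping the label $Y$.

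Formally, every class has a block with the same $\Phi$, except possibly for one *default* class, which has none. A *relay* is a random sequence $\sigma=(\sigma_0,\sigma_1,\dots)$ of distinct classes. It ends at the default class if there is one, and otherwise lists all $K$ classes. Let $\pi$ be the law of $\sigma_0$. For an integer $J\ge1$, with $J<K$ if there is no default, the relay is *$(\theta,J)$-spread* if

$$\mathbb P[(\sigma_0,\dots,\sigma_a)=(j_0,\dots,j_a)]\le\theta^a\,\pi_{j_a}\qquad\text{for all }1\le a\le J\text{ and all }j_0,\dots,j_a. \tag{3}$$

The *relay experiment* has four steps.

1. Draw $\sigma$ and set $Y=\sigma_0$.
2. Visit $\sigma_0,\sigma_1,\dots$ in turn, drawing the block $x_j$ of each visited class $j$ from $P_j^+$. Stop at the first hit, or on reaching the default class.
3. Draw every remaining block $x_j$ from $P_j^-$.
4. Let $X$ be the concatenation of the vectors $\Phi(x_j)/\sqrt K$.

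**Lemma 1.** *Consider $(C,\zeta,\gamma_0)$-blocks and a $(\theta,J)$-spread relay with $CJ\theta\le\eta<1/2$. Let $\mathcal E$ be the event that at most $J$ blocks lie in their tails. Then $\mathbb P[\mathcal E^c]\le(K\zeta)^{J+1}$. Conditioned on $\mathcal E$, the pair $(X,Y)$ is an $(\eta,\gamma_0/K)$-instance whose target has error at most $\zeta/\mathbb P[\mathcal E]$.*

*Proof.* Given $\sigma$, generate the blocks in the order of $\sigma$, followed by any others. Each block falls in its tail with conditional probability at most $\zeta$. A union bound over sets of $J+1$ blocks gives the first claim.

Let row $j$ of $W$ equal $u_j/\sqrt K$ on block $j$ and zero elsewhere, with a zero row for the default class. On $\mathcal E$, the experiment stops at some class $i$. If $i$ has a block, that block is the only hit. If $i$ is the default, there is no hit. In either case $i$ has the largest score, by a margin of at least $\gamma_0/K$. Thus $f(X)=i$. Also, $Y\neq i$ only if the first visited block lies in its tail, which gives the bound on the error of the target.

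It remains to bound the noise at each point. Let $r_j$ be the density of $P_j^+|_{T_j}$ with respect to $P_j^-$, so that $r_j\le C\,\mathbb 1_{T_j}$. Define

$$\mu_i=P_i^+|_{H_i}\otimes\bigotimes_{l\ne i}P_l^-,$$

omitting the first factor if $i$ is the default. The runs that visit $j_0,\dots,j_{a-1}$ and then stop at $i$ contribute to the law of the blocks a measure whose density with respect to $\mu_i$ is

$$\mathbb P[(\sigma_0,\dots,\sigma_a)=(j_0,\dots,j_{a-1},i)]\ \prod_{b<a}r_{j_b}(x_{j_b}). \tag{4}$$

For $a=0$, this density is $\pi_i$ and the label is correct. On $\mathcal E$, the terms with $a>J$ vanish and $\sum_jr_j(x_j)\le CJ$. By (3), the wrongly labeled runs therefore have total density at most

$$\pi_i\sum_{a=1}^J(CJ\theta)^a\le\pi_i\,\frac{\eta}{1-\eta}.$$

So the label is wrong with probability at most $\eta$ given the blocks. The event $\mathcal E$ and the vector $X$ are functions of the blocks, so the same bound holds given $X$ and $\mathcal E$. $\blacksquare$

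Intuitively, a class passes on its examples only when it lies in its tail, and it divides them among about $1/\theta$ other classes. Each of these receives too few to disturb its own label. If $\sigma$ is a uniform permutation, we can take $\theta=2/K$.

To reach the scale $1/K$, we need blocks in which $C$ is an absolute constant. We use a hidden parity, recognized by a low-degree polynomial near the middle of the cube as in [22], with the coordinates selected as in [23]. A high-pass filter then creates the overlap in the tail. Let $U$ be the uniform distribution on $\{0,1\}^{n\times2}$.

**Lemma 2.** *Let $n$ be sufficiently large, $1\le k\le n/2$, and $M=(2en/k)^{2k+2}$. There is a feature map on $\{0,1\}^{n\times2}$ of dimension at most $M$ and, for each secret $s\in\{1,2\}^n$, a block with laws $P_s^\pm$ and parameters*

$$C=5,\qquad\zeta=4e^{-2k^2/n},\qquad\gamma_0=\tfrac12M^{-3/2}.$$

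*Moreover, for uniform $s$ and every fixed $g$ with values in $[-1,1]$,*

$$\mathbb E_s\big|\mathbb E_{P_s^\pm}[g]-\mathbb E_U[g]\big|\le2ne^{-n/27}. \tag{5}$$

*Proof.* Put $t=t_s(x)=\sum_ix_{i,s_i}$. Let $A$ be the set of even integers within $k$ of $n/2$, so that $\ell=|A|\in\{k,k+1\}$. Let $H=\{t\in A\}$ and $T=\{t\text{ even},\ t\notin A\}$. With $\operatorname{sinc}z=(\sin z)/z$, define on the integers

$$\kappa(t)=(-1)^t\operatorname{sinc}(\pi t/2)\operatorname{sinc}(\pi t/4),$$

$$\phi^+(t)=1+(-1)^t,\qquad \phi^-(t)=1-\tfrac12(-1)^t-\tfrac12\sum_{a\in A}\kappa(t-a).$$

We have $\kappa(0)=1$, and $\kappa$ vanishes at the other even integers. For odd $t$, $|\kappa(t)|=4\sqrt2/(\pi t)^2$, and these values sum to $\sqrt2$. Consequently, $\phi^-$ equals $0$ on $A$, equals $1/2$ at the other even integers, and is at least $(3-\sqrt2)/2>0$ at odd integers. Let $P_s^\pm$ have density proportional to $\phi^\pm(t_s(x))$ with respect to $U$.

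**Step 1: Indistinguishability.** Observe that $\kappa(t)=\mathbb E[e^{\mathrm i\omega t}]$, where $\omega$ is $\pi$ plus independent uniform variables on $[-\pi/2,\pi/2]$ and $[-\pi/4,\pi/4]$. Thus each of $\phi^\pm-1$ is a superposition of functions $e^{\mathrm i\omega t}$ with $\omega\in[\pi/4,7\pi/4]$, of total absolute weight at most $n$.

Fix such an $\omega$, and let $\chi_s=e^{\mathrm i\omega t_s}$ and $\xi=\cos^2(\omega/2)\le\cos^2(\pi/8)$. The Gram matrix of the functions $\chi_s$ in $L^2(U)$ is

$$\begin{pmatrix}1&\xi\\ \xi&1\end{pmatrix}^{\otimes n},$$

whose largest eigenvalue is $(1+\xi)^n$. Therefore

$$\mathbb E_s\big|\mathbb E_U[g\chi_s]\big|\le\Big(\frac{1+\xi}2\Big)^{n/2}\le e^{-n/27},$$

and so $\mathbb E_s|\mathbb E_U[g(\phi^\pm-1)]|\le ne^{-n/27}$. The normalizers $Z^\pm=\mathbb E_U[\phi^\pm]$ do not depend on $s$. We have $Z^+=1$, and taking $g=1$ gives $|Z^--1|\le ne^{-n/27}\le1/4$. Normalizing changes the integral of $g$ by at most $|Z^\pm-1|$, which proves (5).

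**Step 2: Overlap.** Condition 1 of Definition 2 holds by construction. On $T$, the ratio of the two densities is $4Z^-\le5$, and both densities are at most $2$. Hoeffding's inequality gives $U(T)\le2e^{-2k^2/n}$, so condition 2 holds.

**Step 3: Margin.** Consider

$$q(t)=1-2\Big(\frac{2^\ell}{\ell!}\prod_{a\in A}(t-a)\Big)^2 .$$

It equals $1$ on $A$. For an integer $t\notin A$, the $j$-th smallest distance from $t$ to a point of $A$ is at least $j/2$, so $q(t)\le-1$. On $[0,n]$, we have $|q|\le2(2en/\ell)^{2\ell}\le2M$.

The function $q(t_s(x))$ has degree at most $2\ell$ in the $2n$ bits. There are at most $(en/\ell)^{2\ell}\le M$ parity characters of degree at most $2\ell$. Let $\Phi$ list them, divided by $\sqrt M$, and let $u$ be the vector of Fourier coefficients of $q(t_s(x))$, divided by $2M$. Parseval's identity gives $\|u\|\le1$, and $\langle u,\Phi(x)\rangle=\gamma_0\,q(t_s(x))$. $\blacksquare$

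Lemmas 1 and 2 yield our main lower bound. The parameter $\Lambda$ sets the exponent of the query complexity.

**Theorem 2.** *There are absolute constants $c,C_0>0$ with the following property. Let $\eta\in(0,1/2)$, $\Lambda\ge C_0$ and $\ln d\ge C_0\sqrt\Lambda\,\ln\Lambda\,\ln K$, and put*

$$Q=d^{\,c\sqrt\Lambda/\ln\Lambda}.$$

*There is a random $(\eta,1/d)$-instance in dimension $d$, with a valid query oracle, such that for every SQ algorithm making at most $Q$ queries of tolerance at least $1/Q$, the output $h$ satisfies*

$$\mathrm{acc}(h)\le\frac1Q+\begin{cases}\dfrac1K,&\text{if }\eta K\ge\Lambda,\\[2ex]1-\dfrac{(K-1)\eta}{2\Lambda},&\text{if }\eta K<\Lambda,\end{cases}$$

*with probability at least $1-2/Q$. For fixed $K$ and $\Lambda$, the error of the target tends to $0$ as $d\to\infty$.*

*Proof.* Set

$$J=\lfloor\Lambda/10\rfloor,\qquad n=\Big\lfloor\frac{\sqrt J\,\ln d}{18\ln J}\Big\rfloor,\qquad k=\lceil n/\sqrt J\rceil .$$

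For large $C_0$, we have $n\ge J\ln(4K)$, $k\le n/2$ and $2K\le\sqrt d$. Use the blocks of Lemma 2, with independent uniform secrets. Then

$$\ln M\le\frac{6n}{\sqrt J}\ln(2e\sqrt J)\le\frac{\ln d}3,\qquad K\zeta\le4Ke^{-2n/J}\le e^{-n/J}.$$

Hence the dimension is at most $KM\le d$, and we pad it to $d$ with zeros. The margin is $\gamma_0/K\ge1/d$, and $\mathbb P[\mathcal E^c]\le e^{-n}$. Also, $\zeta\to0$ as $d\to\infty$. The relay depends on the case.

**Case 1:** If $\eta K\ge\Lambda$, let $\sigma$ be a uniform permutation, with no default class. Since $J\le K/2$, condition (3) holds with $\theta=2/K$, and $5J\theta\le\Lambda/K\le\eta$. The largest label probability is $\pi^*=1/K$.

**Case 2:** If $\eta K<\Lambda$, let class $K$ be the default, and put $\theta=\eta/\Lambda$ and $\pi^*=1/(1+(K-1)\theta)$. Let $\sigma=(K)$ with probability $\pi^*$, and $\sigma=(j,K)$ with probability $\theta\pi^*$ for each $j<K$. Again (3) holds and $5J\theta\le\eta$. Since $(K-1)\theta<1$, the largest label probability is $\pi^*\le1-(K-1)\theta/2$.

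In both cases, Lemma 1 shows that the experiment conditioned on $\mathcal E$ is an $(\eta,1/d)$-instance. Call it $D_{\mathbf s}$, where $\mathbf s$ lists the secrets. Let $D_0$ be the distribution in which $Y\sim\pi$ and all blocks are drawn from $U$, independently of each other and of $Y$.

Fix a query $g$ and a value of $\sigma$, and order the blocks as in the proof of Lemma 1. In hybrid $i$, the first $i$ blocks follow the unconditioned experiment and the others are uniform. The choice between $P^+$ and $P^-$ for block $i$ is determined by the earlier blocks and their secrets, which are independent of the secret of block $i$. We fix these and average over the later blocks. Then (5) bounds the expected absolute difference between the means of $g$ in hybrids $i$ and $i-1$. Summing over $i$ and accounting for $\mathcal E$, we get

$$\mathbb E_{\mathbf s}\big|\mathbb E_{D_{\mathbf s}}[g]-\mathbb E_{D_0}[g]\big|\le2Kne^{-n/27}+2e^{-n}\le e^{-n/30}\le Q^{-3}. \tag{6}$$

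Here we used $K\le e^{n/J}$, with $C_0$ large and $c$ small.

Let the oracle answer $\mathbb E_{D_0}[g]$ whenever this is valid, and truthfully otherwise. Fix the coins of the algorithm, and consider the run in which all answers come from $D_0$. This run determines at most $Q$ queries and an output $h$, none of which depends on $\mathbf s$. Append the query $\mathbb 1[h(x)=y]$, whose mean under $D_0$ is at most $\pi^*$.

By (6) and Markov's inequality, the means of all these queries under $D_{\mathbf s}$ and $D_0$ agree within $1/Q$, except with probability $(Q+1)Q^{-2}\le2/Q$. When they agree, this run is the actual one and $\mathrm{acc}(h)\le\pi^*+1/Q$. $\blacksquare$

Together, Theorems 1 and 2 give the threshold.

**Corollary 1.** *Let the noise rate be a function $\eta(K)<1/2$. If $\sup_KK\eta(K)<1$, there is a polynomial-time SQ weak learner. If $\sup_KK\eta(K)=\infty$, there is no efficient SQ weak learner. In particular, there is none for any fixed positive noise rate.*

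*Proof.* The first claim follows from (2). For the second, fix $K$ with $\Lambda=K\eta(K)$ so large that $c\sqrt\Lambda/\ln\Lambda$ exceeds the degrees of the polynomials bounding the learner's queries, inverse tolerance and inverse advantage. Then let $d\to\infty$ in Theorem 2. $\blacksquare$

For constant $\eta$, polylogarithmically many classes already give a quasi-polynomial bound: taking $\sqrt{\eta K}$ to be a small multiple of $\ln d/(\ln\ln d)^2$ yields $Q=d^{\Omega(\ln d/(\ln\ln d)^3)}$. The second case of Theorem 2 shows that many classes are costly below the threshold as well. There, the binary error guarantee $\eta$ must be multiplied by $K/\omega(1)$.

We now turn to arbitrary polynomial-time algorithms. In the uniform relay, each block can trigger every other block, and a reduction cannot simulate this without knowing the secret it is attacking. We therefore arrange the classes in levels, so that the dependence runs in one direction. The blocks are built by the rejection sampling of [18], and their overlap comes from varying a lattice spacing, an idea from [9], [11].

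**Lemma 3.** *For large $n$, there are a feature map on $\mathbb R^n$ of dimension $m$ and, for each unit vector $w$, a block with laws $P_w^\pm$ and*

$$C=16n,\qquad\zeta=4n^3e^{-n^{1/3}/2},\qquad m,\ 1/\gamma_0\le n^{O(n^{2/3})}.$$

*For each sign, there is a sampler with expected running time $e^{O(n^{1/3})}$ that does not know $w$. Given CLWE samples with secret $w$, its output is within $e^{-\Omega(n)}$ of $P_w^\pm$ in total variation. Given null samples, its output is exactly $N(0,I_n)$.*

*Proof.* Write $t=\sqrt n\langle w,x\rangle$, $k=\lceil n^{2/3}\rceil$, $\rho=n^{-2}$, and

$$\psi(v)=\mathbb P[\operatorname{dist}(v+e,\mathbb Z)\le\beta],\qquad e\sim N(0,\beta^2).$$

Like the wrapped Gaussian density, $\psi$ is even, has period one, and is nonincreasing on $[0,1/2]$.

**Step 1: Sampling.** Fix $\lambda\in[1,2]$ and $b\in\{0,1/2\}$. Given a sample $(x',z)$ with $\operatorname{dist}(z-b,\mathbb Z)\le\beta$, output $x=\lambda x'$ with probability $\exp(-(\lambda^2-1)\|x'\|^2/2)$. In all other cases, try again.

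On null samples, the output is $N(0,I_n)$. On CLWE samples, its density with respect to $N(0,I_n)$ is $\psi(t/\lambda-b)/Z$ for a normalizer $Z$. We have $Z\in[\beta,4\beta]$, because a wrapped Gaussian of variance at least $n/4$ has density in $[1/2,2]$. In either case, each trial succeeds with probability at least $\beta\lambda^{-n}$.

Let $R_{\lambda,b}$ be the output law on CLWE samples, conditioned on

$$\|x\|\le2\sqrt n\qquad\text{and}\qquad\operatorname{dist}(t/\lambda-b,\mathbb Z)\le\rho .$$

Since $\rho/\beta=n$, Gaussian tail bounds show that the conditioning removes mass $e^{-\Omega(n)}$. The new normalizer lies in $[\beta/2,4\beta]$, and $|t|\le2n$ on the support.

Set $P_w^+=R_{1,0}$. Let $P_w^-$ be the uniform mixture of $R_{\lambda_j,1/2}$ over the integers $k<j\le2n$, where $\lambda_j=j/(j-1/2)$. As $\lambda_j^n\le e^{n/(2k+1)}$, the claims about the samplers follow.

**Step 2: Overlap.** Within the ball $\|x\|\le2\sqrt n$, let $H$ be the set where $t$ is within $\rho$ of an integer $a$ with $|a|\le k$. Let $T$ be the corresponding set for $k<|a|\le2n$. Then $P_w^+(H\cup T)=1$.

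For $|a|\le k$, the number $a/\lambda_j=a-a/(2j)$ is at distance at least $1/(2k+2)$ from $\mathbb Z+1/2$. Hence, under $P_w^-$,

$$|t-a|\ge\frac1{2k+2}-\rho\ge3\rho\qquad\text{for all integers }|a|\le k. \tag{7}$$

In particular, $P_w^-(H)=0$.

At a point of $T$, write $t=\pm j+v$ with $|v|\le\rho$. Then $t/\lambda_j=\pm(j-1/2)+v/\lambda_j$. So the point satisfies the conditions defining $R_{\lambda_j,1/2}$, and $\psi(v/\lambda_j)\ge\psi(v)$. This component has weight at least $1/(2n)$, and the normalizers differ by a factor of at most $8$. Thus $P_w^+\le16n\,P_w^-$ on $T$. Finally, $\psi\le1$ gives $P_w^\pm(T)\le(2/\beta)\cdot2e^{-k^2/(2n)}\le\zeta$.

**Step 3: Margin.** Let

$$q(t)=-\prod_{|a|\le k}(t-a-2\rho)(t-a+2\rho).$$

By (7) and the definition of $P_w^+$, almost surely under both laws each linear factor has magnitude at least $\rho$, and $q>0$ exactly on $H$. Each factor is a linear form of norm at most $4n$ in

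$$\tilde x=\tfrac1{\sqrt2}\big(1,\ x/(2\sqrt n)\big)\in\mathbb B_{n+1}.$$

Take $\Phi(x)=\tilde x^{\otimes(4k+2)}$ on the ball and $\Phi(x)=0$ outside it. This gives $m=(n+1)^{4k+2}$ and $\gamma_0=(\rho/(4n))^{4k+2}$. $\blacksquare$

**Theorem 3.** *Fix $\epsilon\in(0,1)$. Under Assumption 1, no algorithm running in time $\mathrm{poly}(d,K,1/\gamma)$ achieves accuracy $(1+\epsilon)/K$ with probability $2/3$ on all $(K^{-1+\epsilon},\gamma)$-instances with $K$ sufficiently large. The algorithm may output any hypothesis that can be evaluated in polynomial time.*

*Proof.* Let $R=\lceil5/\epsilon\rceil$. We use the following classes, where $\pi^*$ is chosen so that the label probabilities sum to one:

- Level $0$ has $n^R$ classes, each of probability $\pi^*$.
- For $1\le l\le R-2$, level $l$ has $n^{R-1}$ classes, each of probability $\pi^*n^{-l}$.
- The default class has probability $\pi^*$.

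Thus $K=(1+o(1))n^R$ and $\pi^*\le(1+o(1))/K$.

The relay starts from a class drawn with these probabilities. It moves to a uniformly random class of the next level, and from level $R-2$ it moves to the default. For each possible move $j\to i$, the product of $\pi_j$ and the transition probability equals $\theta\pi_i$, where $\theta=n^{2-R}$. Multiplying along a path proves (3).

Use the blocks of Lemma 3 with independent uniform secrets, and take $J=n$. For large $n$,

$$CJ\theta=16n^{4-R}\le K^{-1+\epsilon},\qquad(K\zeta)^{J+1}\le e^{-n}.$$

Lemma 1 therefore gives a $(K^{-1+\epsilon},\gamma)$-instance with $d,1/\gamma\le n^{O(n^{2/3})}$.

Suppose that the learner exists. Form a test that runs it within its time bound, estimates the accuracy of its output on $nK^2$ fresh examples, and accepts if the estimate exceeds $(1+\epsilon/2)/K$. The test uses $n^{O(n^{2/3})}$ examples. A total variation error of $e^{-\Omega(n)}$ per example thus changes its acceptance probability by $e^{-\Omega(n)}$, so we may ignore the conditioning on $\mathcal E$ and the errors of the samplers.

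Order the $K-1$ blocks by level. In hybrid $i$, the first $i$ blocks of every example follow the relay experiment, and the others are independent standard Gaussians. In hybrid $K-1$, the test accepts with probability at least $2/3-o(1)$. In hybrid $0$, the label is independent of the features and every hypothesis has accuracy at most $\pi^*$, so the test accepts with probability $o(1)$.

Given a source of either CLWE or null samples, choose $i\in[K-1]$ uniformly and draw secrets for the blocks before $i$. In each example, $\sigma$ and these earlier blocks determine whether block $i$ is on or off. Generate block $i$ by applying the corresponding sampler of Lemma 3 to the source, and fill the later blocks with Gaussians.

A CLWE source produces hybrid $i$, and a null source produces hybrid $i-1$. The test therefore distinguishes the two with advantage at least $1/(2K)=1/\mathrm{poly}(n)$. Stopping each sampler after $e^{O(n^{1/3})}$ trials adds only $e^{-\Omega(n)}$ error, and the total time is then $n^{O(n^{2/3})}<2^{n^{3/4}}$. This contradicts Assumption 1. $\blacksquare$

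## IV. Concluding Remarks

We have studied how much Massart noise an efficient learner of $K$-class linear classifiers can tolerate. Below the rate $1/K$, first moments suffice to beat random guessing (see Theorem 1). At any unbounded multiple of that rate, no efficient SQ algorithm can do so, although the target is correct on almost every example (see Theorem 2 and Corollary 1). Under a lattice assumption, the rate $K^{-1+\epsilon}$ confines every polynomial-time learner to within a factor $1+\epsilon$ of guessing (see Theorem 3). The constant noise tolerance of halfspaces thus does not extend to many classes, and within the SQ model no choice of robust loss restores it.

Two questions remain open. Our results do not decide weak learnability when $\eta K\ge1$ stays bounded. Below the threshold, they also leave a gap between the accuracy of Algorithm 1 and the limit in Theorem 2, including for $K=3$.
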